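# Configuration Budgets: How Many Matrices Does a Pilot Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A pilot sample can lower prediction risk on a manifold by choosing the matrix applied to the remaining labels. We ask how many matrices it needs to choose from. A pilot of $k$ out of $n$ labels selects one of $L$ stored matrices and supplies an arbitrary intercept. On every compact smooth $d$-manifold, when $\sqrt n\ll k\ll n$, the intrinsic risk $d/n$ is attainable if and only if $L\gg(n/k)^{d/2}$. For hypersurfaces we find the exact transition, which does not depend on their shape. For smaller libraries, a lattice-point optimization bounds the leading minimax constant and equals it on generic manifolds of large codimension. Its first steps are $d,\,2d,\,3d-1,\,4d-3,\dots$. The lower bound covers selection regions of every shape, by converting a low-risk library into an algebraic family of arcs. We also determine the threshold exponent when intercepts must be stored with the matrices.

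## 1 Introduction

Geometric structure can be exploited with very little nonlinear computation. Anonymous (2026) studies predictors that process $k$ labels freely and then apply an affine map to the other $n-k$. On a smooth $d$-manifold, a pilot with $\sqrt n\ll k\ll n$ already gives risk $d/n$. Smaller pilots give a staircase of osculating dimensions.

That work compares two readouts. The configured readout may use a new matrix for every pilot. Its control uses one fixed matrix, while keeping a nonlinear pilot intercept. In the proposed implementation, the intercept stays on the host and matrix coefficients are sent to the acquisition device. This suggests an intermediate design, in which the device stores $L$ matrices and receives a $\log_2L$-bit index. How does the optimal risk change between $L=1$ and $L=\infty$?

Rounding the pilot at its own accuracy suggests $L\approx k^{d/2}$, a cost that grows with the pilot. For $k\gg\sqrt n$, the true cost decreases with the pilot. The intercept already records the location, so the matrix only has to transmit displacements of length $k^{-1/2}$ with error below $n^{-1/2}$. It must therefore contain the tangent space up to an angle $\sqrt{k/n}$.

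A small library forces each matrix to serve a region over which the tangent space turns further than this. The matrix must then pass additional directions, each at cost $1/n$. Their number depends on the shape of the region as well as its volume. The main difficulty is to show that no curved or disconnected region improves on the best box.

Our contributions are as follows.

1. **A joint law for pilot size and library size.** We bound the minimax constant above and below by lattice-point counts. The bounds agree for generic manifolds of large codimension. Their proofs also give exact laws for all curves and for rank-one projectors.
2. **A universal threshold and an exact transition.** Intrinsic risk requires exactly $L\gg(n/k)^{d/2}$ on every compact manifold. For hypersurfaces, a sphere-covering constant determines the risk at this boundary.
3. **The cost of storing intercepts.** Complete affine rules have a different threshold. A pilot beyond $\sqrt n$ lowers it only when the codimension is less than $d/2$, for generic curvature.

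## 2 Related work

**Pilot-affine prediction.** The experiment, derivative projection and normal shrinkage come from Anonymous (2026), whose Theorems 3.1 and 3.2 treat $L=\infty$. That paper also uses a net of $O(k^{d/2})$ pilot locations for a quadratic rule, and certifies a table of 10,404 affine rules on one curve. It gives no lower bound on the size of either.

**Approximation by libraries.** Canas et al. (2012) bound the error of approximating a $d$-manifold by $d$-dimensional flats. Bonito et al. (2020), following Temlyakov (1998), study libraries of affine spaces. They obtain upper bounds from Taylor expansions on anisotropic boxes, and our attaining rule adapts this device. Here the selection is noisy, the objects to approximate are short secants, and the matrices have no prescribed rank.

**Limited feedback.** Selecting a subspace from a codebook is standard in wireless beamforming (Love et al., 2003). There, the number of feedback bits needed to preserve the multiplexing gain grows logarithmically with the signal-to-noise ratio (Jindal, 2006). Theorem 3.4 is an estimation counterpart of this principle.

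**Arcs and degeneration.** Our lower bound borrows two ideas from singularity theory. Mustață (2002) proves semicontinuity of log canonical thresholds through dimensions of jet schemes. De Fernex et al. (2004) compare these thresholds with colengths by degenerating to monomials. We apply both ideas to arcs blurred at the pilot's resolution.

## 3 Geometric laws for configuration budgets

Fix a known compact connected smooth submanifold $M\subset\mathbb R^N$ without boundary, of dimension $d\ge1$ and codimension $c=N-d$. For unknown $v\in M$ and $r=n-k$, we observe

$$Z_0=v+k^{-1/2}\varepsilon_0,\qquad Z_1=v+r^{-1/2}\varepsilon_1,$$

with independent standard Gaussian $\varepsilon_0,\varepsilon_1$. A *library* is a deterministic list of matrices $A_1,\dots,A_L$. An estimator has the form

$$\widehat v=A_JZ_1+b,$$

where $J$ and $b$ are Borel functions of $Z_0$ and an independent random seed. Let $R=R_M(k,r;L)$ be the minimax squared-error risk over all libraries and estimators. Given the pilot and seed, the risk equals

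$$\|b-(I-A_J)v\|^2+\|A_J\|_F^2/r.\tag{1}$$

Write $D_q$ for the largest dimension, over points of $M$, of the span of chart derivatives of orders $1,\dots,q$. Without a library constraint, $k=\lfloor n^\beta\rfloor$ gives $nR\to D_{\lfloor1/\beta\rfloor}$ whenever $1/\beta\notin\mathbb N$ (Anonymous, 2026).

**From secants to risk.** For linear subspaces $W_j$ of dimension at most $m$, define

$$\Delta_m(\delta,L)=\inf_{W_1,\dots,W_L}\ \sup_{x\in M}\ \min_j\ \sup_{y\in M,\ \|y-x\|<\delta}\operatorname{dist}(y-x,W_j).$$

**Proposition 3.1 (Secant criterion).** *Suppose $k=o(n)$ and $k$ is at least a fixed positive power of $n$. Put $\Delta=\Delta_m(k^{-1/2},L)$. If $\sqrt n\,\Delta\to0$, then $\limsup nR\le m$. If $\limsup nR<m+1$, then $\sqrt n\,\Delta=O(1)$. Both statements hold along subsequences.*

To evaluate this criterion, take

$$k=\lfloor n^\beta\rfloor,\qquad L=\lfloor(n/k)^{\lambda/2}\rfloor,\qquad 0<\beta<1,\quad\lambda>0.$$

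Consider a box with sides $(k/n)^{w_i/2}$ in a chart $h$. Expanding its tangent vectors to accuracy $\sqrt{k/n}$ exposes the derivatives indexed by

$$\mathcal A(w)=\{\alpha+e_i:\ \alpha\in\mathbb Z_{\ge0}^d,\ \alpha\cdot w<1,\ 1\le i\le d\}.$$

The boxes must number at most $L$ and be no thinner than the pilot error. This leads to

$$\mathcal W=\Big\{w\in\Big[0,\frac{\beta}{1-\beta}\Big]^d:\sum_iw_i\le\lambda\Big\},\qquad \mathsf S(\beta,\lambda)=\min_{w\in\mathcal W}|\mathcal A(w)|.$$

Call $(\beta,\lambda)$ *noncritical* if $\mathsf S$ is constant near it. The other pairs lie on a locally finite union of line segments.

Order the nonzero multi-indices by degree and then lexicographically. Let $\Lambda(h)$ contain those $\alpha$ for which $\partial^\alpha h(0)$ is outside the span of its predecessors. We call $M$ *$p$-free* if, at some point, all derivatives of orders $1,\dots,p$ are linearly independent. This is an open and dense condition on embeddings when $N\ge\binom{d+p}{d}-1$.

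**Theorem 3.2 (Geometric cost of a finite library).** *For every $M$ and every chart $h$,*

$$\liminf nR\ \ge\ \min_{w\in\mathcal W}|\mathcal A(w)\cap\Lambda(h)|.\tag{2}$$

*At a noncritical pair, $\limsup nR\le\mathsf S(\beta,\lambda)$ for every $M$. If in addition $M$ is $p$-free for some $p\ge\mathsf S(\beta,\lambda)$, then*

$$nR\longrightarrow\mathsf S(\beta,\lambda).\tag{3}$$

The attaining rule finds a nearest point $x\in M$ to $Z_0$ and returns $x+P_W(Z_1-x)$. Here $W$ is spanned by the derivatives indexed by $\mathcal A(w)$ at a nearby grid point.

Several cases have closed forms and need much less freeness. Put $m_j=d+jd-\binom j2$.

**Corollary 3.3 (Explicit staircases).**

*(a) Let $1/\beta\notin\mathbb N$ and $q=\lfloor1/\beta\rfloor$. If $\lambda>d/q$, then $nR\to D_q$ for every $M$. If $\lambda<d/q$ and $M$ is $(q+1)$-free, then $\liminf nR\ge D_q+d$.*

*(b) Let $M$ be $3$-free, $\beta>1/2$, $d/2<\lambda<d$ and $2\lambda\notin\mathbb N$. Then $nR\to m_{\lceil2(d-\lambda)\rceil}$.*

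*(c) Let $M=\{uu^T:u\in S^d\}$, $\beta>1/2$, $\lambda<d$ and $\lambda\notin\mathbb N$. Then $nR\to m_{\lceil d-\lambda\rceil}$.*

*(d) Let $M$ be any curve, and suppose $s=\max\{1/\lambda,\ 1/\beta-1\}\notin\mathbb N$. Then $nR\to D_{\lceil s\rceil}$.*

In (b), an arbitrarily small polynomial shortfall from $(n/k)^{d/2}$ doubles the risk. Anisotropy keeps the loss this small: derivative projection on cubes pays $d(d+3)/2$ throughout that range.

For the curve $(\cos t,\sin t,\cos2t,\sin2t)$ with $\beta>1/2$, an unrestricted pilot gives constant $1$. By (d), the constant rises to $2$, $3$ and $4$ as $\lambda$ falls below $1$, $1/2$ and $1/3$.

### 3.1 The transition to intrinsic risk

The first step can be located without freeness or polynomial slack. Let $P_x$ project onto $T_xM$. Define the covering radius of the tangent spaces by

$$\varrho_L=\inf_{W_1,\dots,W_L}\ \max_{x\in M}\ \min_j\|(I-P_{W_j})P_x\|_F,\qquad\dim W_j=d.$$

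**Theorem 3.4 (Universal threshold and critical risk).** *Let $k/\sqrt n\to\infty$ and $k/n\to0$. For any library sizes $L=L_n$, put $\tau_n=(n/k)\varrho_L^2$. Then*

$$d+\frac{\tau_n}{1+\tau_n}-o(1)\ \le\ nR\ \le\ d+\frac{c\,\tau_n}{c+\tau_n}+o(1).\tag{4}$$

*Moreover $\varrho_L\asymp L^{-1/d}$. Hence $nR\to d$ if and only if $L(k/n)^{d/2}\to\infty$.*

*If $M$ is a hypersurface and $L(k/n)^{d/2}\to\theta\in(0,\infty)$, then*

$$nR\longrightarrow d+\frac{\tau}{1+\tau},\qquad\tau=\Big(\frac{\vartheta_d\operatorname{vol}(S^d)}{2\theta\operatorname{vol}(B^d)}\Big)^{2/d},\tag{5}$$

*where $B^d$ is the unit ball and $\vartheta_d$ is the least density of a covering of $\mathbb R^d$ by equal balls.*

Thus intrinsic risk needs $\frac d2\log_2(n/k)$ bits plus any diverging term. The shape of a hypersurface drops out of (5) because every hyperplane direction is tangent to it somewhere. Every simple closed plane curve, for example, has critical constant $1+\pi^2/(\pi^2+4\theta^2)$.

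## 4 Prediction with stored intercepts

A *table* stores $L$ pairs $(A_j,b_j)$ and returns $A_JZ_1+b_J$. Write $R^{\rm tab}$ for its minimax risk. A table must encode position as well as direction.

Let $Q_1,\dots,Q_c$ be the normal components of the second fundamental form at a point. Call this form *nonsingular* if the gradients of the $Q_j$ are linearly independent at every common zero in $\mathbb C^d\setminus\{0\}$. Generic tuples have this property by Bertini's theorem. Every compact hypersurface has it at a point farthest from the origin.

**Theorem 4.1 (Table threshold).** *Let $k=\lfloor n^\beta\rfloor$ with $1/2<\beta<1$, fix $\zeta>0$, and put*

$$L_*=\min\big\{n^{d/4},\ (n/k)^{d/2}(k/\sqrt n)^{c}\big\}.$$

*If $L\ge n^\zeta L_*$, then $nR^{\rm tab}\to d$ for every $M$. If $L\le n^{-\zeta}L_*$ and the second fundamental form is nonsingular somewhere, then $\liminf nR^{\rm tab}\ge d+1$.*

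The first term counts tangent planes on small balls. The second stores about $(k/\sqrt n)^c$ parallel translates for each of $(n/k)^{d/2}$ matrices. It is smaller exactly when $2c<d$. On a sphere, its selection regions are thin rings.

## 5 Discussion and conclusion

Pilot labels and stored matrices can substitute for each other. Beyond the square-root pilot size, further pilot labels leave the unrestricted leading risk unchanged, but they reduce the library needed to attain it. Below that library size, the best allocation resolves some directions finely and others coarsely.

The results concern fixed known manifolds and deterministic libraries. For manifolds with linear relations among their derivatives, Theorem 3.2 gives bounds that need not agree. We have not determined the transitions on the other critical lines, or the exact constant in (4) when $c>1$. Theorem 4.1 identifies an exponent and leaves subpolynomial factors open.

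## Appendix guide

Appendix A proves Proposition 3.1 and Theorem 3.4. Appendix B converts low risk into a dimension bound for a variety of arcs. Appendix C evaluates that bound and constructs matching readouts. Throughout, $\delta=k^{-1/2}$ and $\epsilon=n^{-1/2}$, and constants do not depend on $n$, $k$ or $L$.

## A Statistical reductions

### A.1 Proof of the secant criterion

We prove Proposition 3.1 together with its version for tables. In that version, $\operatorname{dist}(y-x,W_j)$ is replaced by $\operatorname{dist}(y,F_j)$, where the $F_j$ are affine subspaces of dimension at most $m$.

Let $h_x$ parametrize $M$ as a graph over $T_xM$. By compactness, these charts have a common radius and uniformly bounded derivatives. Fix $q$ with $\delta^{q+1}=o(\epsilon)$. Fix also a finite set $\mathcal G\subset\{\|s\|\le1/2\}$ whose values determine polynomials of degree at most $q$. For every affine map $f$ with linear part $E$, Taylor's theorem and equivalence of norms on these polynomials give

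$$\|f(h_x(\delta s))\|\le C(1+\|s\|)^{q+1}\Big\{\max_{s'\in\mathcal G}\|f(h_x(\delta s'))\|+\|E\|\delta^{q+1}\Big\}\tag{6}$$

whenever $\delta s$ lies in the chart.

**Upper bound.** Choose subspaces with error $o(\epsilon)$. Let $x$ be a Borel nearest point to $Z_0$, so that $\|x-v\|\le2\delta\|\varepsilon_0\|$. Let $W$ be the first best subspace for $x$. This choice is Borel, since the inner supremum defining $\Delta_m$ is lower semicontinuous in $x$.

The rule $x+P_W(Z_1-x)$ has conditional variance at most $m/r$. Apply (6) to $f(y)=(I-P_W)(y-x)$. The conditional bias is at most $(1+\|\varepsilon_0\|)^{q+1}o(\epsilon)$ when $v$ lies in the chart at $x$. The remaining event has exponentially small probability in $k$, and the bias there is bounded. Hence $\limsup nR\le m$. For tables, project $Z_1$ onto the best $F_j$ and use the same argument.

**Lower bound.** Suppose an estimator has normalized worst-case risk at most $m+1-2\kappa$, for fixed $\kappa\in(0,1/2)$. Fix $x\in M$. By (1) and Markov's inequality,

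$$\Pr{}_x\{\|A_J\|_F^2\le m+1-\kappa\}\ge\kappa/(m+1).$$

Put $f(y)=b-(I-A_J)y$. For $y\in h_x(\delta\mathcal G)$, the event $\mathcal B_y=\{\|f(y)\|>K\epsilon\}$ has $\Pr_y$-probability at most $(m+1)/K^2$. Cauchy–Schwarz for the pilot likelihood ratio gives

$$\Pr{}_x(\mathcal B_y)\le e^{k\|x-y\|^2/2}\Pr{}_y(\mathcal B_y)^{1/2}\le C/K.$$

For a large fixed $K$, some outcome therefore satisfies the norm bound and avoids every $\mathcal B_y$. For this outcome, (6) gives $\|f\|\le C\epsilon$ on $M\cap B(x,\delta)$.

Set $\phi=\{1-\kappa/(m+1)\}^{1/2}$. For each library matrix satisfying the norm bound, let $W_j$ be spanned by the right singular vectors of $I-A_j$ with singular value below $1-\phi$. Every unit $z\in W_j$ has $\|A_jz\|>\phi$, while $\|A_j\|_F^2\le(m+1)\phi^2$. Thus $\dim W_j\le m$. Also

$$\operatorname{dist}(y-x,W_J)\le\frac{\|f(y)-f(x)\|}{1-\phi}\le C\epsilon$$

on $M\cap B(x,\delta)$. Since $x$ was arbitrary, $\Delta=O(\epsilon)$.

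For tables, $f$ depends only on $J$. For each index used above, fix a point $y_J$ with $\|f(y_J)\|\le C\epsilon$ and take $F_J=y_J+W_J$. □

### A.2 Proof of the critical law

Assume $\sqrt n\ll k\ll n$ and put $T=n/k$. Define

$$\ell(A,x)=\|A\|_F^2+T\|(I-A)P_x\|_F^2,\qquad\ell_*=\inf_{A_1,\dots,A_L}\max_x\min_j\ell(A_j,x).$$

The identity matrix shows that $\ell_*\le N$.

**Lemma A.1 (Tangent reduction).** *Uniformly in $L$, $nR=\ell_*+o(1)$.*

*Proof.* For the upper bound, choose $\sqrt n\ll k'\ll k$ and put $k''=k-k'$. With a standard Gaussian seed $\xi$, the variables

$$Z'=Z_0+(1/k'-1/k)^{1/2}\xi,\qquad Z''=Z_0-(1/k''-1/k)^{1/2}\xi$$

are independent observations of $v$ with precisions $k'$ and $k''$. Let $x',x''$ be their nearest points in $M$. From a library within $o(1)$ of $\ell_*$, select $A$ minimizing $\ell(A,x')$, and return $x''+A(Z_1-x'')$. The selected matrix is bounded.

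Smoothness of nearest-point projection gives $x''-v=P_v(Z''-v)+O(\|Z''-v\|^2)$. Outside a fixed tubular neighborhood, the same bound follows from $\|x''-v\|\le2\|Z''-v\|$. By independence,

$$n\,\mathbb E[\|(I-A)(x''-v)\|^2\mid Z']\le\big\{\sqrt{n/k''}\,\|(I-A)P_v\|_F+C\sqrt n/k\big\}^2.$$

Furthermore $T\,\mathbb E\|P_v-P_{x'}\|_F^2\le Cn/(kk')\to0$. Hence the normalized risk is at most $\ell_*+o(1)$.

For the lower bound, take any library and a point $x$ with $\min_j\ell(A_j,x)\ge\ell_*$. Use the prior $V=h_x(\delta U)$, with $U$ uniform on $[-K,K]^d$. Identifying $T_xM$ with $\mathbb R^d$, we have $V=x+\delta U+O(\delta^2)$.

On bounded sets of $(Z_0-x)/\delta$, the posterior density of $U$ is $1+o(1)$ times that of $N(z,I_d)$ conditioned on the cube, where $z=P_x(Z_0-x)/\delta$. Given $\eta>0$, choose $K$ large. For large $n$, with probability at least $1-\eta$, the point $z$ is deep enough inside the cube that $\operatorname{Cov}(U\mid Z_0)\succeq(1-\eta)I$.

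Condition on such a pilot and on the seed. If $\|A_J\|_F^2>N$, the normalized posterior risk exceeds $\ell_*$. Otherwise $A_J$ is bounded. Since $\sqrt n\,\delta^2\to0$, the posterior risk for any intercept is then at least

$$\|A_J\|_F^2+\big\{\sqrt{(1-\eta)T}\,\|(I-A_J)P_x\|_F-o(1)\big\}_+^2\ge(1-\eta)\ell_*-o(1).$$

Average over the pilot and let $\eta\downarrow0$. □

**Proof of (4).** For $A=P_W+s(I-P_W)$,

$$\ell(A,x)=d+cs^2+(1-s)^2T\|(I-P_W)P_x\|_F^2.$$

An optimal covering and $s=\tau_n/(c+\tau_n)$ give the upper bound.

Conversely, let $\sigma_1\le\dots\le\sigma_N$ be the singular values of $I-A$, with right singular vectors $z_i$. Put $W(A)=\operatorname{span}(z_1,\dots,z_d)$ and $a_i=T\|P_xz_i\|^2$. If $\ell(A,x)\le N+1$, then

$$\sum_{i\le d}\sigma_i^2\le\|(I-A)P_x\|_F^2=O(1/T).$$

Using $\|Az_i\|\ge|1-\sigma_i|$, we obtain

$$\ell(A,x)\ge d-o(1)+\sum_{i>d}\{(1-\sigma_i)^2+a_i\sigma_i^2\}\ge d-o(1)+\sum_{i>d}\frac{a_i}{1+a_i}.$$

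The last sum is at least $a/(1+a)$, where $a=\sum_{i>d}a_i=T\|(I-P_{W(A)})P_x\|_F^2$. For any library, some $x$ has $a\ge\tau_n$ for all its matrices. This proves the lower bound.

**Covering radius.** The distance defining $\varrho_L$ equals $\|P_W-P_x\|_F/\sqrt2$. The map $x\mapsto P_x$ is Lipschitz, so $\varrho_L\le CL^{-1/d}$. At a point maximizing $\|x\|$, the second fundamental form satisfies $\langle\mathrm{II}_x(u,u),x\rangle\le-\|u\|^2$. The map $x\mapsto P_x$ is therefore an immersion there, and is locally bi-Lipschitz. Comparing volumes gives $\varrho_L\ge C^{-1}L^{-1/d}$.

For a hypersurface, maximizing a linear functional shows that every direction is normal somewhere. Thus $\varrho_L$ is the sine of the optimal $L$-point covering radius of $\mathbb{RP}^d$. On a compact Riemannian $d$-manifold $X$, the least number of radius-$\rho$ balls in a cover is asymptotic to $\vartheta_d\operatorname{vol}(X)/\{\operatorname{vol}(B^d)\rho^d\}$ as $\rho\downarrow0$ (Gruber, 1993). Since $\operatorname{vol}(\mathbb{RP}^d)=\operatorname{vol}(S^d)/2$, equation (4) with $c=1$ gives (5). □

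## B From selection regions to arcs

A low-risk library must have one entry that serves a large region. We place a nested family of intervals inside this region, expand it in powers of the noise level, and count its free coefficients. The count survives algebraic degeneration.

We use the following standard facts. Semialgebraic sets are closed under first-order definitions and admit semialgebraic choice functions. The members of a semialgebraic family have boundedly many connected components (Bochnak et al., 1998). For a morphism of complex varieties, the local fiber dimension is upper semicontinuous on the source (Grothendieck, 1966, Theorem 13.1.3).

### B.1 The variety of blurred arcs

Set $\chi=1$ for libraries and $\chi=0$ for tables. For integers $\mu>\nu\ge2$, let

$$\mathbb A=\Big\{x(t)=\sum_{l=1}^{\nu-1}x_lt^l:\ x_l\in\mathbb C^d\Big\}.$$

For a collection $G$ of polynomials in $d$ variables, define

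$$X(G)=\{x\in\mathbb A:\ g(x(t)+t^\nu s)-\chi g(x(t))\equiv0\pmod{t^\mu}\ \text{ for all }g\in G\}.\tag{7}$$

Here $s=(s_1,\dots,s_d)$ is an indeterminate representing pilot uncertainty. The set $X(G)$ is algebraic. We use the same definition when the coefficients of $g$ are power series in $t$.

Fix a chart $h$. Let $V_q$ be the real span of $1$ and the coordinates of its degree-$q$ Taylor polynomial at $0$.

**Proposition B.1 (Low risk forces many arcs).** *Let $k=\lfloor n^\beta\rfloor$ and $L\le2n^{\gamma/2}$, with $0<\beta<1$ and $\gamma\ge0$. Suppose the normalized minimax risk has lower limit less than $m+1$. For every large $q$, there are integers $\mu>\nu$ and a subspace $G\subset V_q\otimes\mathbb C$ of codimension at most $m+1-\chi$ such that $X(G)\neq\emptyset$ and*

$$\frac\nu\mu=\beta+O(1/q),\qquad\frac{d\nu-\dim X(G)}{\mu}\le\gamma+O(1/q).\tag{8}$$

The proof uses the semialgebraic case of Puiseux's theorem with parameters (Pawłucki, 1984).

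**Lemma B.2 (Generic expansion).** *Given finitely many bounded semialgebraic functions $f(y,t)$ on $(0,1)^d\times(0,t_0)$, there are $y^0\in(0,1)^d$ and an integer $\ell\ge1$ such that each $f(y,t^\ell)$ extends analytically near $(y^0,0)$.*

*Proof.* Each $f$ satisfies a nonzero squarefree polynomial equation $P(y,t,f)=0$. It is also continuous outside the zeros of a nonzero polynomial. Multiply these last polynomials by all the leading coefficients and discriminants of the equations. Write the product as $t^aD(y,t)$ with $D(\cdot,0)\not\equiv0$, and choose $y^0$ with $D(y^0,0)\ne0$.

Over a small complex polydisc times a punctured disc, the roots form finite unramified coverings. After a substitution $t\mapsto t^\ell$, they are holomorphic, with at most a pole along $t=0$. By continuity, $f$ equals one root for real $y$ and small $t>0$. Boundedness makes its polar coefficients vanish for real $y$, and hence identically. □

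### B.2 Proof of Proposition B.1

**One large region.** Put

$$t=\epsilon^{1/(q+1)},\qquad\mu=q,\qquad\nu=\lceil\beta(q+1)\rceil+1.$$

Then $\epsilon=o(t^\mu)$ and $t^\nu=o(\delta)$. Along a subsequence, Appendix A.1 supplies at most $L$ subspaces with error $O(\epsilon)$.

For each one, consider the affine functions with gradient orthogonal to $W_j$ or, for tables, those vanishing on $F_j$. They form a space of codimension at most $m+1-\chi$. Composition with the Taylor polynomial maps affine functions onto $V_q$. Restrict this map to a fixed complement of its kernel, where it has bounded inverse. We obtain a subspace of $V_q$ with the same codimension bound.

In that subspace choose a tuple $\mathbf g$, orthonormal in the coefficient norm, of length $(\dim V_q-m-1+\chi)_+$. Define

$$S(\mathbf g,t)=\{u\in[-t,t]^d:\ |g(u+t^\nu s)-\chi g(u)|\le t^\mu\ \text{ for all }g\in\mathbf g,\ s\in[-1,1]^d\}.$$

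The Taylor error here is $O(t^{q+1})=O(\epsilon)$. For small $t$, the sets from the library therefore cover $[-t,t]^d$. One of them has volume at least $t^{\Gamma_d}$, where $\Gamma_d=d+\gamma(q+1)$.

**Nested intervals.** The sets $S^d=S(\mathbf g,t)$ form a semialgebraic family. We eliminate coordinates in turn.

Suppose $S^i\subset[-1,1]^i$ has volume at least $t^{\Gamma_i}$ along our sequence, with $\Gamma_i>0$. Let $S^{i-1}_a$ contain the points over which $S^i$ contains an interval of length greater than $t^a$ in its last coordinate. Put $a_{\max}=\lceil\Gamma_i\rceil+1$. The fibers have boundedly many components, so

$$\operatorname{vol}S^i\le C\Big\{t^{a_{\max}}+\sum_{a=1}^{a_{\max}}t^{a-1}\operatorname{vol}S_a^{i-1}\Big\}.$$

Along a further subsequence, a fixed $a_i\le a_{\max}$ satisfies

$$\operatorname{vol}S^{i-1}_{a_i}\ge t^{\Gamma_{i-1}},\qquad\Gamma_{i-1}=\Gamma_i-a_i+2>0.$$

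Set $S^{i-1}=S^{i-1}_{a_i}$ and continue, using counting measure in dimension zero. At the end $S^0\ne\emptyset$, and $\Gamma_0>0$ gives

$$\sum_ia_i\le\gamma(q+1)+3d.\tag{9}$$

The values of $t$ for which some orthonormal $\mathbf g$ has $S^0\ne\emptyset$ form a semialgebraic set accumulating at zero. This set contains an interval $(0,t_0)$. Semialgebraic choice now gives a tuple $\mathbf g_t$ and a triangular map

$$\Phi_i(y,t)=c_i(y_1,\dots,y_{i-1},t)+t^{a_i}y_i,\qquad\Phi(y,t)\in S(\mathbf g_t,t)\quad(y\in(0,1)^d).\tag{10}$$

**Counting coefficients.** Apply Lemma B.2 to $\Phi$ and the coefficients of $\mathbf g_t$. Replace $t$ by $t^\ell$, and multiply $\mu,\nu,a_i$ by $\ell$. Now $\Phi$ and $\mathbf g_t$ are analytic, $\Phi(y,0)=0$, and $\mathbf g_0$ is orthonormal. The inequalities defining $S$ imply that

$$g_t(\Phi(y,t)+t^\nu s)-\chi g_t(\Phi(y,t))\tag{11}$$

is divisible by $t^\mu$. Indeed, its lower Taylor coefficients vanish on a real open set of $(y,s)$.

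Substitute $y_i=y_i^0+\sum_{1\le l<\nu-a_i}y_{il}t^l$, with arbitrary complex $y_{il}$. Write the resulting series as $\Phi=x(t)+t^\nu\psi(t)$, with $x\in\mathbb A$. Replacing $s$ in (11) by $s-\psi(t)$ and by $-\psi(t)$ shows that $x\in X(\mathbf g_t)$.

The map $(y_{il})\mapsto x$ is polynomial. It is injective, since (10) recovers $y_1,y_2,\dots$ successively from $x$. Hence $X(\mathbf g_t)$ is nonempty and

$$\dim X(\mathbf g_t)\ge\sum_i(\nu-1-a_i)_+\ge d\nu-d-\sum_ia_i.\tag{12}$$

**Freezing the polynomials.** Consider the algebraic family

$$\{(z,x)\in\mathbb C\times\mathbb A:\ x\in X(\mathbf g_{zt})\}.$$

For $z\ne0$, the map $x(t)\mapsto x(zt)$ identifies the fiber over $1$ with the fiber over $z$, after rescaling $s$. Take $x$ on a component of largest dimension in the fiber over $1$. As $z\to0$, the points $(z,x(zt))$ tend to $(0,0)$.

By closedness and semicontinuity, $X(\mathbf g_0)$ is nonempty and also satisfies (12). Let $G$ be the complex span of $\mathbf g_0$. By (9), the second ratio in (8) is at most $\{\gamma(q+1)+4d\}/q$. The first ratio is unchanged by the substitution. □

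### B.3 Degeneration

Give the variable $u_i$ a positive integer weight $\xi_i$. Let $\operatorname{in}_\xi G$ be the span of the lowest-weight parts of the elements of $G$.

**Lemma B.3.** *Let $G$ be a finite-dimensional space of polynomials with constant coefficients and $X(G)\ne\emptyset$. Then $0\in X(G)$, $\dim\operatorname{in}_\xi G=\dim G$, and $\dim X(\operatorname{in}_\xi G)\ge\dim X(G)$.*

*Proof.* The connected group of rescalings $x(t)\mapsto x(zt)$ preserves $X(G)$, and hence each irreducible component. Letting $z\to0$ shows that every component contains $0$.

Gaussian elimination gives a basis $g_j$ of $G$ whose lowest-weight parts, of weights $p_j$, form a basis of $\operatorname{in}_\xi G$. The polynomials

$$z^{-p_j}g_j(z^{\xi_1}u_1,\dots,z^{\xi_d}u_d)$$

depend polynomially on $z$ and equal those parts at $z=0$. For $z\ne0$, their variety is a diagonal linear image of $X(G)$. Its local dimension at $0$ is therefore $\dim X(G)$. Semicontinuity at $z=0$ completes the proof. □

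## C Configuration laws

### C.1 Proof of Theorem 3.2

Fix finitely many charts $h:(-2,2)^d\to M$ whose images of $[-1,1]^d$ cover $M$.

**Lemma C.1 (Anisotropic readout).** *Suppose $0<w_i<\beta/(1-\beta)$ and $\sum_iw_i<\lambda$. Then $\limsup nR$ is at most the largest dimension, over these charts and $u\in[-1,1]^d$, of*

$$W_{h,u}=\operatorname{span}\{\partial^\alpha h(u):\alpha\in\mathcal A(w)\}.$$

*Proof.* Put $\sigma=(k/n)^{(1+\eta)/2}$. For small $\eta>0$, we have $\delta=o(\sigma^{w_i})$ and $\sigma^{-\sum_i w_i}=o(L)$. In each chart take a grid with spacings $\sigma^{w_i}$, and store $W_{h,u}$ at its points.

Every patch $M\cap B(x,\delta)$ lies, in some chart, in a box with sides $O(\sigma^{w_i})$ about a grid point $u$. Expand $\partial_ih$ at $u$ to an order exceeding $1/\min_jw_j$. The terms with $\alpha\cdot w<1$ lie in $W_{h,u}$. The other terms and the remainder are $O(\sigma)$ on the box.

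Integration along a coordinate-space segment of length $O(\delta)$ gives $\operatorname{dist}(y-x,W_{h,u})=O(\sigma\delta)=o(\epsilon)$ on the patch. Apply Proposition 3.1. □

**Upper bound.** At a noncritical pair, take a minimizer $w$ for slightly smaller values of both $\beta$ and $\lambda$. Its entries are positive because $\mathcal A(w)$ is finite. Lemma C.1 gives $\limsup nR\le\mathsf S$.

**Lower bound.** Suppose $\liminf nR<m+1$. Apply Proposition B.1 with $\chi=1$ and $\gamma=\lambda(1-\beta)$, taking $q$ above all degrees in $\Lambda(h)$.

Choose $\xi$ to order the monomials of degree at most $q$ as in Section 3. The pivot columns of the coefficient matrix of $V_q$ are indexed by $\Lambda(h)\cup\{0\}$. Thus $\operatorname{in}_\xi G$ is spanned by monomials from this set and omits at most $m$ of them. Let $\Omega\subset\Lambda(h)$ index its nonconstant monomials.

Stratify $\mathbb A$ by $o_i=\min\{\operatorname{ord}_tx_i,\nu\}$. The stratum with orders $o$ has dimension $d\nu-\sum_io_i$. Condition (7) says that $(x+t^\nu s)^\alpha$ is independent of $s$ modulo $t^\mu$. When $\alpha_i>0$, its derivative in $s_i$ has order exactly $\nu+(\alpha-e_i)\cdot o$.

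By Lemma B.3 and (8), some stratum therefore satisfies

$$\sum_io_i\le(\gamma+O(1/q))\mu,\qquad(\alpha-e_i)\cdot o\ge\mu-\nu\quad(\alpha\in\Omega,\ \alpha_i>0).$$

Let $q\to\infty$ along a subsequence on which $\Omega$ is constant and $o/(\mu-\nu)$ converges. The limit $w$ belongs to $\mathcal W$, and $\mathcal A(w)\cap\Omega=\emptyset$. Hence $|\mathcal A(w)\cap\Lambda(h)|\le m$. This proves (2).

**Equality.** The set $\mathcal A(w)\cup\{0\}$ is closed under decreasing coordinates. If it has an element of degree above $p$, it has one of each degree $1,\dots,p$. Otherwise, at a $p$-free point, $\mathcal A(w)\subset\Lambda(h)$. In both cases the count in (2) is at least $\mathsf S$ when $p\ge\mathsf S$. This proves (3).

**Critical pairs.** The inequality $\mathsf S\le m$ holds exactly when there are $w\in\mathcal W$ and a downward-closed set $B\ni0$ with two properties: $|B+\{e_1,\dots,e_d\}|\le m$, and $\alpha\cdot w\ge1$ for every minimal $\alpha\notin B$. There are finitely many such $B$. Each defines a polyhedron in the coordinates $(\beta/(1-\beta),\lambda)$.

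Multiplying its inequalities by $1-\beta$ also gives a polyhedron in the budget exponents $(\beta,\gamma)$. Since $\mathsf S$ is locally bounded, the critical pairs lie on locally finitely many segments in either of these coordinate systems. □

### C.2 Proof of Corollary 3.3

At a suitable point, $\Lambda(h)$ has $D_q$ elements of degree at most $q$. Also $m_j=d+\sum_{i=0}^{j-1}(d-i)$.

**(a)** The weights $w_i=1/q$ give $\mathcal A(w)=\{1\le|\alpha|\le q\}$. Lemma C.1 yields the upper bound when $\lambda>d/q$. Every $w\in\mathcal W$ has $(q-1)w_i<1$, so $\mathcal A(w)$ contains all these indices, and (2) gives $D_q$. If $\lambda<d/q$, some $w_i<1/q$. Then $\mathcal A(w)$ also contains the $d$ indices $qe_i+e_l$.

**(b)** Put $j=\lceil2(d-\lambda)\rceil$. Taking $j$ weights equal to $1/2$ and the rest equal to $1$ gives the upper bound $m_j$.

For any $w\in\mathcal W$, let $a$ count the weights below $1$, and let $a'$ count those below $1/2$. Then $d-\lambda\le(a+a')/2$, so $a+a'\ge j$. The set $\mathcal A(w)$ has $m_a$ elements of degree at most two. It also contains the $da'$ distinct indices $2e_i+e_l$ with $w_i<1/2$. Since $m_a+da'\ge m_j$, (2) gives the lower bound.

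**(c)** Use $h(u)=H(u)/\operatorname{tr}H(u)$, where $H(u)=(1,u)(1,u)^T$, and its rotations. The entries of $h$ are the monomials of degree at most two times a nonvanishing function. They realize every two-jet, so $M$ is $2$-free. Every $w\in\mathcal W$ has at least $j=\lceil d-\lambda\rceil$ weights below $1$. Thus (2) gives $m_j$.

For the upper bound, take $j$ small positive weights and the rest equal to $1$. By Leibniz's rule, $W_{h,u}$ lies in the span of $H(u)$ and the $m_j$ derivatives $\partial^\alpha H(u)$ with $\alpha\in\mathcal A(w)$ and $|\alpha|\le2$. It consists of traceless matrices, whereas $\operatorname{tr}H(u)>0$. Its dimension is therefore at most $m_j$.

**(d)** The largest feasible weight is $1/s$. This weight, and every slightly smaller one, gives $\mathcal A(w)=\{1,\dots,\lceil s\rceil\}$. Lemma C.1 and (2) agree. □

### C.3 Proof of Theorem 4.1

Write $L_*\asymp\epsilon^{-\gamma_*}$, where

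$$\gamma_*=\min\{d/2,\ d(1-\beta)+c(2\beta-1)\}.$$

**Upper bound.** Fix a small $\eta>0$. The affine tangent planes at an $\epsilon^{1/2+\eta}$-net approximate every $\delta$-patch within $O(\epsilon^{1+2\eta})$. They number $O(\epsilon^{-d/2-d\eta})$.

Alternatively, take a $\rho$-net with $\rho=\epsilon^{1-\beta+\eta}\gg\delta$. Within distance $2\rho$ of a net point $p$, the normal component $(I-P_p)(y-p)$ has size $O(\rho^2)$ and Lipschitz constant $O(\rho)$ on $M$. Store the flats $p+z+T_pM$, where $z$ runs through a $\rho\delta$-net of a normal ball of radius $C\rho^2$.

Every $\delta$-patch lies within $O(\rho\delta)=o(\epsilon)$ of one of these flats. Their number is

$$O\big(\rho^{-d}(\rho/\delta)^c\big)=\epsilon^{-d(1-\beta)-c(2\beta-1)+O(\eta)}.$$

For small $\eta$, the better construction fits in the table. Appendix A.1 gives $\limsup nR^{\rm tab}\le d$. The reverse inequality follows from $R^{\rm tab}\ge R$ and (4).

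**Lower bound.** Suppose $L\le2n^{\gamma/2}$ and $\liminf nR^{\rm tab}<d+1$. We show that $\gamma\ge\gamma_*$.

Use the graph chart at a nonsingular point, and apply Proposition B.1 with $\chi=0$ and $m=d$. For large $q$ we have $\nu<\mu\le2\nu$. Since $0\in X(G)$, the elements of $G$ have no constant or linear terms. The space of all such elements of $V_q\otimes\mathbb C$ has codimension $d+1$, so it equals $G$.

With equal weights, the initial space of $G$ therefore contains $Q_1,\dots,Q_c$. By Lemma B.3, the variety

$$X(Q)=\{x\in\mathbb A:\ Q(x)\equiv0\ (\mathrm{mod}\ t^\mu),\quad DQ(x)\equiv0\ (\mathrm{mod}\ t^{\mu-\nu})\}$$

has dimension at least $\dim X(G)$.

Write a nonzero arc as $x=t^o(y_0+y_1t+\cdots)$, with $y_0\ne0$. It has $d(\nu-o)$ coefficients. Euler's identity and nonsingularity imply $DQ(y_0)\ne0$. Membership in $X(Q)$ therefore requires $o\ge\mu-\nu$.

If $2o<\mu$, it also requires $Q(y_0+y_1t+\cdots)\equiv0\pmod{t^{\mu-2o}}$. Since $\mu-2o\le\nu-o$, the vectors $y_0,\dots,y_{\mu-2o-1}$ are all coordinates on this stratum. The Jacobian of the equations in these coordinates is block triangular. Its diagonal blocks equal $DQ(y_0)$, which has rank $c$ because $Q(y_0)=0$.

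Each nonempty stratum consequently has dimension at most $d(\nu-o)-c(\mu-2o)_+$. The zero arc satisfies the same bounds with $o=\nu$. Substitute into (8) and let $q\to\infty$:

$$\gamma\ \ge\ \min_{w\ge1-\beta}\{dw+c(1-2w)_+\}=\gamma_*.\qquad\square$$
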